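\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Diagonal of the Laplacian Pseudoinverse: Estimation in
$\Ot(M+M^{2/3}N^{1/3}\eps^{-2/3})$ Time for Undirected and Eulerian Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diagonal of the pseudoinverse $L^\dagger$ of a graph Laplacian determines the Kirchhoff index and the current flow centrality of every node. For an undirected graph with $N$ nodes and $M$ edges, Lu, Xu and Zhang estimate it to relative error $\eps$ in time $\Ot(M\eps^{-2})$, and known algorithms for resistance distances lower this to $M^{1+o(1)}+N^{1+o(1)}\eps^{-3/2}$. We give an algorithm with running time
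\[
\Ot\bigl(M+\min\{M^{2/3}N^{1/3}\eps^{-2/3},\ N\eps^{-1}\}\bigr).
\]
It needs no assumption on expansion or degrees. The same bound holds for all weighted Eulerian directed graphs, where the best previous bound was $\Ot(M\eps^{-2})$. The algorithm moves to sparse coordinates in which $L$ and $L^\dagger$ both have small norm, even after their entries are replaced by absolute values. There it recovers the large entries of the pseudoinverse and estimates the rest with sketches spread over a sequence of sparsifiers.

\medskip\noindent\textbf{Keywords:} graph Laplacian, pseudoinverse, directed graph, resistance distance, sketching, node importance
\end{abstract}

\section{Introduction}

The pseudoinverse $L^\dagger$ of the Laplacian of a graph describes electrical flows and random walks on it, and many applications need only its diagonal. In an undirected graph, $N$ times the trace of $L^\dagger$ is the Kirchhoff index~\cite{KR}, and the entries $L^\dagger_{uu}$ rank the nodes by current flow centrality. In a directed graph, the pseudoinverse of a suitably scaled Laplacian gives hitting and commute times~\cite{BRZ}.

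Forming $L^\dagger$ is too expensive on large networks. The main theorem of Lu, Xu and Zhang~\cite{LXZ} approximates all diagonal entries within a factor $(1\pm\eps)^2$ in time $\Ot(M\eps^{-2})$, by combining random projection with a Laplacian solver. That theorem leaves two issues open. The factor $\eps^{-2}$ is costly when central nodes have close scores, and the graph must be undirected. The authors name directed graphs as future work.

This paper addresses both issues. Its contributions are the following.
\begin{itemize}
\item We estimate every $L^\dagger_{uu}$ to relative error $\eps$, with high probability, in total time
\[
\Ot\bigl(M+\min\{M^{2/3}N^{1/3}\eps^{-2/3},\ N\eps^{-1}\}\bigr)
\]
(Theorem~\ref{thm:main}). Each node costs only the $2/3$ power of (average degree)$/\eps$. The first term of the minimum is the smaller one when the average degree is below $\eps^{-1/2}$, and the total time is $\Ot(M)$ whenever $\eps\ge N/M$.
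\item We prove this bound for every weighted Eulerian directed graph. These include all undirected graphs and the stationary-scaled Laplacians of all irreducible Markov chains.
\item We construct, in nearly linear time, sparse coordinates in which a directed Laplacian and its pseudoinverse both have polylogarithmic absolute norm (Proposition~\ref{prop:coord}). This is what removes any dependence on the mixing time.
\end{itemize}

\section{Preliminaries}

This section fixes the notation and states the known results that we use.

\subsection{Graphs, Laplacian Matrix and Pseudoinverse}

Let $G=(V,E,w)$ be a strongly connected directed graph with $N\ge2$ nodes and $M$ arcs, with weights scaled to lie in $[1,c]$. We assume that $G$ is \emph{Eulerian}: at each node the incoming and outgoing weights have the same sum. An undirected edge counts as two opposite arcs. The Laplacian is defined by $(Lx)_u=\sum_v w_{uv}(x_u-x_v)$. The kernels of $L$ and $L^\top$ are both spanned by the all-ones vector $\one$.

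The matrix $U=(L+L^\top)/2$ is the Laplacian of a connected undirected graph with weights at least $1/2$. Hence
\begin{equation}\label{eq:poly}
\|L\|\le 2Nc,\qquad \|L^\dagger\|\le 1/\lambda_2(U)\le 2N^2 .
\end{equation}
Write $\|x\|_U^2=x^\top Ux=x^\top Lx$. For every vector $b$,
\begin{equation}\label{eq:norm}
b^\top L^\dagger b=\|L^\dagger b\|_U^2=\|(L^\dagger)^\top b\|_U^2 .
\end{equation}
The \emph{resistance distance} of $u$ and $z$ is $R_{uz}=(e_u-e_z)^\top L^\dagger(e_u-e_z)$.

For an undirected multigraph with weights $\gamma$, the \emph{incidence matrix} $D$ has a row $\sqrt{\gamma_e}\,(e_u-e_v)^\top$ for each edge $e=\{u,v\}$. Thus $D^\top D$ is its Laplacian.

\subsection{Asymptotic Notation and Regular Matrices}

We count arithmetic operations. The notation $\Ot$ hides fixed powers of $\log(Nc/\eps)$, and ``polynomial'' means polynomial in $Nc/\eps$. ``With high probability'' (w.h.p.) means that the failure probability is an arbitrarily small inverse polynomial. We write $x\lesssim y$ for $x\le\Ot(1)\,y$, entrywise for vectors, and $A\precsim A'$ for $A\preceq\Ot(1)\,A'$. Unmarked norms are Euclidean or spectral.

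Let $|A|$ be the entrywise absolute value of $A$. We call $A$ \emph{regular} if $\||A|\|\lesssim1$. Regularity is preserved by transposition, by sums of $\Ot(1)$ terms and by products of $O(1)$ factors. The norm $\||A|\|$ is at most the Frobenius norm. By Cauchy--Schwarz,
\begin{equation}\label{eq:rowcol}
\||A|\|\le\sigma\sqrt k\quad\text{if all rows have norm at most $\sigma$ and all columns have at most $k$ nonzeros.}
\end{equation}

\subsection{Solvers, Sparsifiers and Sketches}

An Eulerian Laplacian $L'$ is a \emph{$\delta$-sparsifier} of $L$ if $|y^\top(L-L')x|\le\delta\|x\|_U\|y\|_U$ for all $x,y$.

\begin{lemma}[\cite{C18,C17}; see also \cite{JSSTZ}]\label{lem:solver}
Given $b\perp\one$ and $0<\eta<1/2$, a vector $x$ with $\|x-L^\dagger b\|_U\le\eta\|L^\dagger b\|_U$ can be found w.h.p.\ in time $\Ot(M\log(1/\eta))$. For $0<\delta<1$, a $\delta$-sparsifier with $\Ot(N/\delta^2)$ arcs can be found w.h.p.\ in time $\Ot(M+N/\delta^2)$.
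\end{lemma}

The solver also applies to $L^\top$ and to sparsifiers. It applies to $L+tI$ after we add one node, joined to every other node by two opposite arcs of weight $t$. We treat solves as exact until the proof of Theorem~\ref{thm:main}, where their errors are accounted for.

\begin{lemma}[\cite{Ac,In,CCF,LNNT}]\label{lem:sketch}
Fix a vector $x$ of polynomial dimension. The following hold w.h.p.
\begin{enumerate}
\item[(a)] The norms $\|x\|_1$ and $\|x\|_2$ can be estimated within any constant factor from the inner products of $x$ with $\Ot(1)$ random vectors.
\item[(b)] For $m\ge1$ there is a random matrix $\Sigma$ with $\Ot(m)$ rows and $\Ot(1)$ nonzeros per column such that, from $\Sigma x$, one finds in time $\Ot(m)$ an $\Ot(m)$-sparse vector $\hat x$ with
$\|x-\hat x\|_\infty\le\min\{\|x\|_1/m,\ \|x\|_2/\sqrt m\}$.
\end{enumerate}
\end{lemma}

For (b) we use CountSketch, reading candidate indices bit by bit and estimating their values by medians. An additive error $\eta$ in the entries of $\Sigma x$ then adds only $O(\eta)$ to the bound.

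\begin{lemma}[\cite{Bo,LLR}]\label{lem:bourgain}
One can sample $\Ot(1)$ nonempty sets $S\subseteq V$ so that, for any fixed metric $\varrho$ on $V$, w.h.p.\ all pairs satisfy $\max_S|\varrho(u,S)-\varrho(v,S)|\ge\varrho(u,v)/O(\log N)$.
\end{lemma}

\section{Related Work}

Angriman et al.~\cite{APGM} recover the diagonal from one column of $L^\dagger$ and the resistance distances to one pivot node. Their guarantee is additive. With a central pivot the reduction preserves relative error, as the proof of Theorem~\ref{thm:main} shows. Algorithms for resistance distances are therefore the strongest competitors, and Table~\ref{tab} lists the best that we know. Our bound is at least as good as each of them for all $N$, $M$ and $\eps$, up to logarithmic factors. Exact inversion remains preferable for extremely small $\eps$.

\begin{table}[ht]
\centering
\caption{Time for estimating the whole diagonal to relative error $\eps$.}\label{tab}
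\begin{tabular}{lll}
\toprule
Method & Graphs & Time, up to logarithmic factors\\
\midrule
Lu, Xu and Zhang \cite{LXZ}; see also \cite{SS} & undirected & $M\eps^{-2}$\\
Durfee et al.\ \cite{DKPRS} & undirected & $M+N\eps^{-2}$\\
Jambulapati and Sidford \cite{JS} & undirected & $N^2\eps^{-1}$\\
Chu et al.\ \cite{CGP} & undirected & $M^{1+o(1)}+N^{1+o(1)}\eps^{-3/2}$\\
Dwaraknath et al.\ \cite{DKS} & undirected expanders & $M\eps^{-1}$\\
Cohen et al.\ \cite{C16,C18} & Eulerian & $M\eps^{-2}$\\
Theorem~\ref{thm:main} & Eulerian & $M+\min\{M^{2/3}N^{1/3}\eps^{-2/3},N\eps^{-1}\}$\\
\bottomrule
\end{tabular}
\end{table}

The exponent $2/3$ is known from bidirectional estimators for a single pair in an unweighted undirected graph~\cite{CWW,CWY}. Their cost is polynomial in the inverse spectral gap. On an unweighted expander with equal degrees, one run per node gives the first term of our minimum. We obtain that term with no condition on the gap, the degrees, the weights or the symmetry of $L$. Li and Yang~\cite{LY} also split a resistance into a sparse trial solution and a residual, on general undirected graphs. Their accuracy guarantee is an aggregate over the edges.

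Several ideas come from earlier work. Small $\ell_1$ norms were used to estimate resistances on expanders in~\cite{LS,DKS}. Regularity of the transfer current matrix of an undirected graph is the localization theorem of Schild, Rao and Srivastava~\cite{SRS}, sharpened by Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS}. Lemma~\ref{lem:local} is a directed version, and its entropy proof follows that line of work. Our auxiliary Laplacian is modelled on the sum of symmetrized Schur complements in~\cite{C18}. We also use Maz'ya's truncation method~\cite{Ma}, spanners built by hashing~\cite{HIS}, smooth multiscale partitions as in oblivious routing~\cite{RGHZL}, path sampling for matrix products~\cite{CL}, and multilevel Monte Carlo~\cite{Gi}.

\section{Sparse Coordinates for the Laplacian and its Pseudoinverse}

In this section we construct matrices $\Phi$ and $\Psi$, with $\Phi$ sparse and $\Phi\Psi$ equal to the identity modulo constant vectors, such that $\Phi^\top L\Phi$ and $\Psi L^\dagger\Psi^\top$ are regular. We first compare $L$ with an undirected Laplacian $F$, and then cluster the nodes using $F$.

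\subsection{An Auxiliary Undirected Laplacian}

Let $t_1<\dots<t_J$ be the powers of two between $(Nc)^{-C_0}$ and $(Nc)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. The letter $t$ always denotes one of them. Put
\[
P_t=t(L+tI)^{-1},\qquad L_t=t(I-P_t)=P_tL=LP_t,\qquad F=U+\sum_t\frac{L_t+L_t^\top}{2}.
\]
Since $L+tI$ is a nonsingular M-matrix with all row and column sums equal to $t$, the matrix $P_t$ is doubly stochastic. So $L_t$ is an Eulerian Laplacian, and $F\succeq U$ is an undirected Laplacian with $F_{uu}\le(J+1)Nc$. Let $f_{uv}$ be its edge weights and $B$ its incidence matrix. Neither is ever computed. For every $x$,
\begin{equation}\label{eq:l1}
\|L_tx\|_1=\|P_tLx\|_1\le\|Lx\|_1 .
\end{equation}

\begin{lemma}\label{lem:factor}
There is a regular matrix $C$ with $L=B^\top CB$.
\end{lemma}
\begin{proof}
Row $u$ of $I-P_t$ is $\sum_{v\ne u}P_t(u,v)(e_u-e_v)^\top$, and $f_{uv}\ge tP_t(u,v)/2$. Hence $\sqrt t\,(I-P_t)=Z_tB$, where the entry of $Z_t$ in row $u$ and column $\{u,v\}$ has square at most $2P_t(u,v)$ and all other entries vanish. By~\eqref{eq:rowcol}, $Z_t$ is regular. The same argument applies to $I-P_t^\top$.

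The resolvent identity gives $L_{2t}-L_t=t(I-P_t)(I-P_{2t})$. Summing over $t<t_J$ writes $L_{t_J}-L_{t_1}$ in the required form. The remainder $A=L-L_{t_J}+L_{t_1}$ has zero row and column sums, and $\|A\|\le\|L\|^2/t_J+2t_1$. So $A=B^\top(BF^\dagger AF^\dagger B^\top)B$. The middle factor has Frobenius norm at most $\sqrt N\|A\|/\lambda_2(F)\le1$, by~\eqref{eq:poly} and the choice of $C_0$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $D$ be the incidence matrix of an undirected multigraph on $V$ with $D^\top D\precsim F$. Then $t^{-1/2}DP_t$, $t^{-1/2}DP_t^\top$, $D(L+tI)^{-1}D^\top$ and $DL^\dagger D^\top$ are regular.
\end{lemma}
\begin{proof}
Let $L'$ be any Eulerian Laplacian, with weights $w'$, and let $g$ be a positive vector. Functions of $g$ act entrywise. Sums of the form $\sum w'_{uv}(\varphi(g_u)-\varphi(g_v))$ vanish, and $y\ln(y/x)-y+x\ge(\sqrt x-\sqrt y)^2$. Therefore
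\[
(\ln g)^\top L'g=\sum_{u,v}w'_{uv}\Bigl(g_v\ln\frac{g_v}{g_u}-g_v+g_u\Bigr)\ge2\sqrt g^{\,\top}L'\sqrt g .
\]
Take $g^j=P_te_j+\one/N$. Then $\|\ln g^j\|_\infty\le\ln N$ and $\|Lg^j\|_1=t\|e_j-P_te_j\|_1\le2t$. Applying the inequality to $L$ and to every $L_{t'}$, and using~\eqref{eq:l1}, gives $\sqrt{g^j}^{\,\top}F\sqrt{g^j}\lesssim t$.

Since $\sum_jg^j_u=2$ for every $u$, Cauchy--Schwarz gives, for every vector $x\ge0$,
\[
\||DP_t|\,x\|^2=\sum_{e=\{u,v\}}\gamma_e\Bigl(\sum_j|g^j_u-g^j_v|\,x_j\Bigr)^2
\le8\sum_jx_j^2\,\bigl\|D\sqrt{g^j}\bigr\|^2\lesssim t\|x\|^2 .
\]
This proves the first claim. The second follows because $L^\top$ yields the same $F$.

Next, $(L+tI)^{-1}-(L+2tI)^{-1}=P_tP_{2t}/(2t)$. By the first two claims this matrix becomes regular when placed between $D$ and $D^\top$. After telescoping over the scales, it remains to consider
\[
D(L+t_JI)^{-1}D^\top\quad\text{and}\quad D\bigl(L^\dagger-(L+t_1I)^{-1}\bigr)D^\top=t_1DL^\dagger(L+t_1I)^{-1}D^\top .
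\]
Their Frobenius norms are at most $\operatorname{Tr}(D^\top D)/t_J$ and $4N^4t_1\operatorname{Tr}(D^\top D)$. Both are $\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $D$ be as in Lemma~\ref{lem:local}, and let $L'$ be a $\delta$-sparsifier with $\delta\le1/4$. Then $DL'^\dagger D^\top$ is regular, and $\|D(L^\dagger-L'^\dagger)D^\top\|\lesssim\delta$.
\end{lemma}
\begin{proof}
Primes denote the objects built from $L'$ with the same scales. We have $\frac34U\preceq U'\preceq\frac54U$, so~\eqref{eq:poly} holds for $L'$ up to constant factors. For $y=P_tx$,
\[
\|y\|_U^2=y^\top L_tx=x^\top L_tx-t\|x-y\|^2\le x^\top L_tx .
\]
Likewise $\|P_t'^\top x\|_{U'}^2\le x^\top L_t'x$. Since $L_t-L'_t=P'_t(L-L')P_t$, the numbers $p=x^\top L_tx$ and $p'=x^\top L_t'x$ satisfy $|p-p'|\le\frac13\sqrt{pp'}$. Hence $F\preceq2F'$, and the proof of Lemma~\ref{lem:local} applies to $L'$.

Finally $L^\dagger-L'^\dagger=L'^\dagger(L'-L)L^\dagger$. By the definition of a sparsifier and~\eqref{eq:norm}, the norm in question is at most $2\delta\,\|DL'^\dagger D^\top\|^{1/2}\|DL^\dagger D^\top\|^{1/2}$.
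\end{proof}

\begin{lemma}\label{lem:Fsolve}
Products with $F$ and with $(F+tI)^{-1}$ can be computed to inverse-polynomial accuracy in time $\Ot(M)$.
\end{lemma}
\begin{proof}
A product with $F$ takes $2J$ solves. Put $A=F+tI=\bar B^\top\bar B$, where $\bar B$ stacks $B$ on top of $\sqrt t\,I$, and put $W=A^{1/2}(L+tI)^{-1}A^{1/2}$. Lemma~\ref{lem:local} and $\|P_t\|\le1$ bound the four blocks of $\bar B(L+tI)^{-1}\bar B^\top$, so $\|W\|\lesssim1$. Lemma~\ref{lem:factor} gives $\|W^{-1}\|\lesssim1$.

The matrix $Z=(L+tI)^{-1}A(L^\top+tI)^{-1}$ satisfies $A^{1/2}ZA^{1/2}=WW^\top$, which has condition number $\Ot(1)$. Richardson iteration for $A$, preconditioned by $Z$, therefore converges in $\Ot(1)$ steps.
\end{proof}

\subsection{A Metric on the Nodes at Each Scale}

The matrix $Q_t=t(F+tI)^{-1}$ is symmetric and stochastic. Let $q_u$ be its row $u$, and define the metric $\rho_t(u,v)=\|q_u-q_v\|_1$. By the choice of $C_0$, all pairs satisfy $\rho_{t_1}\le1/2$, and all distinct pairs satisfy $\rho_{t_J}>1/2$.

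\begin{lemma}\label{lem:hardy}
If $\nu(u)=\sum_vf_{uv}\,\rho_t(u,v)^2$, then $\diag(\nu)\precsim F+tI$.
\end{lemma}
\begin{proof}
Let $h_u\in[1,1+\ln N]$ be one plus the Shannon entropy of $q_u$. We have
\[
\Bigl(t+\sum_vf_{uv}\Bigr)q_u=te_u+\sum_vf_{uv}q_v .
\]
The entropy of a mixture exceeds the mean entropy of its components by their mean Kullback--Leibler divergence from the mixture. Pinsker's inequality thus gives $((F+tI)h)_u\ge\nu(u)/2$. The lemma follows from the identity
\[
x^\top(F+tI)x-\sum_u\frac{((F+tI)h)_u}{h_u}\,x_u^2=\sum_{\{u,v\}}f_{uv}h_uh_v\Bigl(\frac{x_u}{h_u}-\frac{x_v}{h_v}\Bigr)^2\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poincare}
Let $\Gamma$ be the Laplacian of an undirected multigraph on $V$ with weighted degrees $\nu$. Suppose that $\diag(\nu)\precsim F+tI$ and that every edge $\{u,v\}$ has $\rho_t(u,v)\le1/2$. Then $\Gamma\precsim F$.
\end{lemma}
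\begin{proof}
For $g\in[0,1]^V$ put $h=g-Q_tg=(F+tI)^{-1}Fg$. Then $h^\top(F+tI)h\le g^\top Fg$. Across any edge, $Q_tg$ changes by at most $1/4$. So $|g_u-g_v|\ge1/2$ forces $h_u^2+h_v^2\ge1/32$, and the edges where this happens have total weight at most $32\sum_u\nu(u)h_u^2\lesssim g^\top Fg$.

Now let $x^\top Fx=1$ and $\sigma>0$. Take $g_u=\operatorname{dist}(x_u/\sigma+\varphi,\,2\mathbb Z)$, with $\varphi$ uniform in $[0,1]$. Then $g^\top Fg\le\sigma^{-2}$. Consider an edge with $|x_u-x_v|\in[\sigma/2,3\sigma/4]$. With probability at least $1/4$ no integer separates its two shifted values, and then $|g_u-g_v|\ge1/2$. Such edges therefore have total weight $\lesssim\sigma^{-2}$, and they contribute $\lesssim1$ to $x^\top\Gamma x$.

Let $\sigma$ range over the powers of $3/2$. All differences are at most $\sqrt{2N}$. The total edge weight is polynomial, so differences below some inverse polynomial contribute at most $1$. Only $\Ot(1)$ values of $\sigma$ remain.
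\end{proof}

\begin{lemma}\label{lem:embed}
In time $\Ot(M)$ one can compute points $y_u\in\mathbb R^{\Ot(1)}$, $u\in V$, such that w.h.p.\ all pairs satisfy $4\rho_t(u,v)\le\|y_u-y_v\|_\infty\lesssim\rho_t(u,v)$.
\end{lemma}
\begin{proof}
Distances between distinct nodes lie between $\rho_{\min}=t/(t+\operatorname{Tr}F)$ and $2$. Let $\ell$ be a large multiple of $\log(Nc/\eps)$, and let $W$ range over the powers of two from $\rho_{\min}$ to $32\ell^2$.

Consider the hash value $\lfloor(Q_t\xi)_u/W+\varphi\rfloor$, where $\xi$ has independent standard Cauchy entries and $\varphi$ is uniform in $[0,1)$. Two nodes at distance $\rho$ get different values with probability $\mathbb E\min\{1,|\xi_1|\rho/W\}$. This is at least $1/2$ if $\rho\ge W$. It is always at most $\sqrt{2\rho/W}$, since $\mathbb E|\xi_1|^{1/2}=\sqrt2$.

Put two nodes in the same bucket if they agree in $\ell$ independent hash values, and join each bucket by a star with edges of length $W$. Repeat this $\ell$ times for each $W$. W.h.p.\ no bucket contains a pair with $\rho\ge W$, and every pair with $\rho\le W/(8\ell^2)$ shares some bucket. The resulting graph has $\Ot(N)$ edges, and its path metric satisfies $\rho_t\le\varrho\le32\ell^2\rho_t$.

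Compute the distances $\varrho(u,S)$ of Lemma~\ref{lem:bourgain} by Dijkstra's algorithm, and scale them by $O(\log N)$. By Lemma~\ref{lem:Fsolve}, the total time is $\Ot(M)$.
\end{proof}

\subsection{Construction of the Coordinates}

\begin{proposition}\label{prop:coord}
In time $\Ot(M)$ one can construct a rooted tree of depth $\Ot(1)$, whose $n=\Ot(N)$ non-root vertices serve as indices, and matrices $\Phi\in\mathbb R^{N\times n}$ and $\Psi\in\mathbb R^{n\times N}$, such that (a)--(c) hold w.h.p.\ and (d) holds.
\begin{enumerate}
\item[(a)] Each row of $\Phi$ has $\Ot(1)$ nonzeros, and products with $\Psi$ and $\Psi^\top$ take time $\Ot(N)$. Moreover, $\Phi\Psi=I-\one\mu^\top$ for a probability vector $\mu$.
\item[(b)] The matrices $K=\Phi^\top L\Phi$ and $X=\Psi L^\dagger\Psi^\top$ are regular. If $L'$ is a $\delta$-sparsifier with $\delta\le1/4$, then $X'=\Psi L'^\dagger\Psi^\top$ is regular and $\|X-X'\|\lesssim\delta$.
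\item[(c)] $\|\Phi^\top(e_u-e_z)\|^2\lesssim R_{uz}$ for all nodes $u,z$.
\item[(d)] Each fixed node is \emph{padded} with probability at least $0.99$, meaning that its row of $\Phi$ is supported on a single root-to-leaf path.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The tree.} Let $y^k$ be the embedding of Lemma~\ref{lem:embed} for $t_k$. Add to each coordinate an independent uniform shift from $[0,1)$, common to all nodes. Let $Y^k_u=(y^1_u,\dots,y^k_u)$, let $\Lambda=\Ot(1)$ be the dimension of $Y^J$, and put $\eta=1/(100\Lambda)$.

For $\tau\in[0,\eta)$, the level-$k$ label of $(u,\tau)$ is $\lfloor Y^k_u+\tau\one\rfloor$. The labels that occur form a tree under the prefix order, with the empty label as root at level $0$. Write $p(i)$ for the parent of $i$. Let $\phi_i(u)$ be the fraction of $\tau\in[0,\eta)$ for which $(u,\tau)$ has label $i$, and let $V_i$ be the support of $\phi_i$. Then $\phi_{\rm root}=\one$, and each non-leaf $\phi_i$ is the sum of the functions of its children.

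As $\tau$ increases, each coordinate of a label changes at most once. So a node lies in at most $\Lambda+1$ sets $V_i$ per level. With probability at least $0.99$ no coordinate changes, which will give (d).

If $i$ is at level $k\ge1$ and $u,v\in V_i$, then $\|y_u^k-y_v^k\|_\infty\le2$, so $\rho_{t_k}(u,v)\le1/2$. The last inequality also holds at the root if we set $t_0=t_1$. In particular, $V_i$ is a single node for every leaf $i$.

\emph{The matrices.} Define
\[
\nu_k(u)=\sum_{k'\le k}\Bigl(t_{k'}+\sum_vf_{uv}\|y^{k'}_u-y^{k'}_v\|^2\Bigr),\qquad \nu_{J+1}=\nu_J .
\]
These vectors increase with $k$, and $\diag(\nu_k)\precsim F+t_kI$ by Lemma~\ref{lem:hardy}. They take $\Ot(1)$ products with $F$ to compute, because each coordinate $y$ satisfies $\sum_vf_{uv}(y_u-y_v)^2=2y_u(Fy)_u-(Fy^2)_u$.

For $i$ at level $k$, let $\mu_i$ be the probability vector on $V_i$ proportional to $\nu_{k+1}$. If $k\ge1$, put $\omega_i=\nu_k(V_i)$. Column $i$ of $\Phi$ is $\phi_i/\sqrt{\omega_i}$, and row $i$ of $\Psi$ is $\sqrt{\omega_i}\,(\mu_i-\mu_{p(i)})^\top$. The sets $V_i$ have total size $\Ot(N)$, which gives the sparsity and time bounds. Telescoping along the tree gives
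\[
\Phi\Psi x=\sum_{\text{leaves }i}\phi_i\,\mu_i^\top x-\one\mu_{\rm root}^\top x=x-\one\mu_{\rm root}^\top x .
\]
This proves (a) and (d).

\emph{Regularity of $K$.} For $i$ at level $k$ we have $|\phi_i(u)-\phi_i(v)|\le\|Y_u^k-Y_v^k\|_1/\eta$. Hence
\[
\phi_i^\top F\phi_i\le\sum_{u\in V_i}\sum_vf_{uv}(\phi_i(u)-\phi_i(v))^2\le\Lambda\eta^{-2}\omega_i .
\]
So $B\Phi$ has columns of norm $\lesssim1$ and rows with $\Ot(1)$ nonzeros, and it is regular by~\eqref{eq:rowcol}. By Lemma~\ref{lem:factor}, $K=(B\Phi)^\top C(B\Phi)$ is regular.

\emph{Regularity of $X$.} For each non-root $i$ and each $(u,v)\in V_i\times V_{p(i)}$, create an edge $\{u,v\}$ of weight $\omega_i\mu_i(u)\mu_{p(i)}(v)$. Let $D$ be the incidence matrix of this multigraph, in which loops give zero rows. Then $\Psi=ZD$, where row $i$ of $Z$ has the entries $\sqrt{\mu_i(u)\mu_{p(i)}(v)}$ on the edges created for $i$. These rows are unit vectors with disjoint supports, so $Z$ is regular.

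Consider the edges created at level $k$. Both ends lie in $V_{p(i)}$, so they are at $\rho_{t_{k-1}}$-distance at most $1/2$. As a first endpoint, a node $u$ has degree $\sum_i\omega_i\mu_i(u)\le(\Lambda+1)\nu_{k+1}(u)$. As a second endpoint, a node $v$ has degree
\[
\sum_{j}\mu_j(v)\sum_{i:\,p(i)=j}\omega_i\le(\Lambda+1)\sum_j\mu_j(v)\,\nu_k(V_j)\le(\Lambda+1)^2\nu_k(v),
\]
where $j$ ranges over level $k-1$. Scales two levels apart differ by a factor of at most $4$, so Lemma~\ref{lem:poincare} applies with $t=t_{k-1}$. Summing over $k$ gives $D^\top D\precsim F$. Lemmas~\ref{lem:local} and~\ref{lem:stable} now prove (b).

\emph{Proof of (c).} Let $x=L^\dagger(e_u-e_z)$. By the maximum principle, all entries of $x$ lie between $x_z$ and $x_u=x_z+R_{uz}$. If $L'$ is $L$ or some $L_t$, then~\eqref{eq:l1} gives $x^\top L'x=(x-x_z\one)^\top L'x\le2R_{uz}$. Hence $\|Bx\|^2\lesssim R_{uz}$. Finally $\Phi^\top(e_u-e_z)=\Phi^\top Lx=(B\Phi)^\top CBx$.
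\end{proof}

\section{Fast Algorithm for Approximating the Diagonal}

We now fix a pivot $z$ and estimate $R_{uz}$ for all $u$. Put $a=\Phi^\top(e_u-e_z)$, a vector with $\Ot(1)$ nonzeros. Proposition~\ref{prop:coord}(a) gives $L\Phi\Psi=L$, $\Psi^\top\Phi^\top L=L$ and $\Psi^\top a=e_u-e_z$. Therefore
\[
a^\top Xa=R_{uz},\qquad KXa=K^\top X^\top a=a,\qquad KXK=K .
\]
For any $n\times n$ matrices $H$ and $H'$, define the residuals
\[
\alpha=a-K^\top H^\top a=K^\top(X-H)^\top a,\qquad\beta=a-KH'a=K(X-H')a .
\]
Expanding $\alpha^\top X\beta$ yields the exact identity
\begin{equation}\label{eq:split}
R_{uz}=a^\top(H+H')a-a^\top HKH'a+\alpha^\top X\beta .
\end{equation}
We will let $H$ and $H'$ hold the large entries of $X$, and estimate the last two terms. The matrix $K$ has $\Ot(M)$ nonzeros and is formed explicitly.

Let $T\ge1$ be a polynomially bounded budget per node, and put
\[
d=M/N,\qquad\theta=\min\{d/T,\ T^{-1/2}\}\ge1/T .
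\]
Our goal is error $\lesssim\theta T^{-1/2}\|a\|^2$ in time $\Ot(M+NT)$. In the \emph{sparse case} $d\le\sqrt T$ we have $\theta=d/T$. In the \emph{dense case} $d>\sqrt T$ we have $\theta=T^{-1/2}$.

Let $\bar r=\lceil\log_2d\rceil$ and $L^{(\bar r)}=L$. For $0\le r<\bar r$, let $L^{(r)}$ be a $\frac14 2^{-r/2}$-sparsifier from Lemma~\ref{lem:solver}. Define
\[
X_r=\Psi(L^{(r)})^\dagger\Psi^\top,\qquad X_{-1}=0,\qquad\Delta_r=X_r-X_{r-1},\qquad m_r=\lceil T/2^r\rceil .
\]
Then $X=\sum_r\Delta_r$, each $\Delta_r$ is regular, and $\|\Delta_r\|\lesssim2^{-r/2}$. A product with $\Delta_r$ or $\Delta_r^\top$ costs $\Ot(N2^r)$, so $\Ot(m_r)$ of them cost $\Ot(M+NT)$. We will use the inequalities
\begin{equation}\label{eq:levels}
\min\{1/m_r,\ 2^{-r}\}\le\min\{1/m_r,\ (m_r2^r)^{-1/2}\}\le2\theta .
\end{equation}

\subsection{Weights and Large Entries}

A regular matrix can still have a few rows of large $\ell_1$ norm. We handle these by giving each index a weight.

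\begin{lemma}\label{lem:weights}
In time $\Ot(M)$ one can find w.h.p.\ a vector $s\ge\one$ with $\|s\|^2\lesssim N$ and the following properties. If $A$ is $K$, some $\Delta_r$, or the transpose of one of these, then $|A|s\lesssim s$. If $A$ is $\Delta_r$ or $\Delta_r^\top$, then also $\sum_iA_{li}^2s_i^2\lesssim2^{-r}s_l^2$ for all $l$.
\end{lemma}
\begin{proof}
For $x\ge0$, let $\mathcal A(x)$ be the sum of all the vectors $|A|x$ and all the vectors with entries $2^{r/2}(\sum_iA_{li}^2x_i^2)^{1/2}$, over the respective matrices $A$ in the statement. The map $\mathcal A$ is subadditive, and $\|\mathcal A(x)\|\le\lambda\|x\|$ for some $\lambda=\Ot(1)$. By Lemma~\ref{lem:sketch}(a), applied to the rows of $A\diag(x)$, all entries of $\mathcal A(x)$ can be estimated within a factor $2$ in time $\Ot(M)$.

Starting from $x_0=\one$, compute vectors with $\mathcal A(x_k)/(4\lambda)\le x_{k+1}\le\mathcal A(x_k)/(2\lambda)$. Then $\|x_k\|\le2^{-k}\sqrt n$. Put $k_0=\lceil\log_2n\rceil$ and $s=x_0+\dots+x_{k_0}$, so that $\|s\|\le2\sqrt n$. Since $x_{k_0+1}\le x_0$, we get $\mathcal A(s)\le4\lambda(x_1+\dots+x_{k_0+1})\le4\lambda s$.
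\end{proof}

Call $A$ \emph{tame} if $|A|s\lesssim s$ and $|A|^\top s\lesssim s$. Thus $K$ and $X$ are tame.

\begin{lemma}\label{lem:heavy}
In time $\Ot(M+NT)$ one can find w.h.p.\ tame matrices $H$ and $H'$ with the following properties. Every row of $H'$ and of $H^\top$ has $\lesssim1/\theta$ nonzeros, and column $j$ of either has $\lesssim s_j^2/\theta$ nonzeros. For every $u\ne z$, after scaling $a$ to unit norm,
\begin{equation}\label{eq:res}
\|\alpha\|^2,\ \|\beta\|^2\lesssim\theta,\qquad|\alpha|\lesssim\theta s,\qquad|X\beta|\lesssim\theta s .
\end{equation}
\end{lemma}
\begin{proof}
Fix $l$ and $r$. By Lemma~\ref{lem:weights}, the vector $(\Delta_r(l,j)s_j/s_l)_j$ has $\ell_1$ norm $\lesssim1$ and $\ell_2$ norm $\lesssim2^{-r/2}$. Take $\Sigma$ from Lemma~\ref{lem:sketch}(b) with $m=m_r$. Computing $\Delta_r\diag(s)\Sigma^\top$ sketches these vectors for all $l$ at once, with $\Ot(m_r)$ products. By~\eqref{eq:levels}, decoding recovers their entries to error $\lesssim\theta$.

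Summing over $r$, we know every $X_{lj}s_j/s_l$ to error at most $\theta'$, for a known $\theta'$ with $\theta\le\theta'\lesssim\theta$. Discard the estimates of absolute value at most $2\theta'$ and undo the scaling. The resulting matrix $H'$ satisfies
\[
|H'|\le2|X|,\qquad|X_{lj}-H'_{lj}|\lesssim\theta s_l/s_j,\qquad H'_{lj}\ne0\ \Rightarrow\ |X_{lj}|\ge\theta s_l/s_j .
\]
So $H'$ is tame. The row count follows from $\sum_j|X_{lj}|s_j\lesssim s_l$. The column count follows from $\sum_l|X_{lj}|s_l\lesssim s_j$ and $s\ge\one$. Construct $H^\top$ from $X^\top$ in the same way.

The column $g=(X-H')e_j$ satisfies $|g|\lesssim\theta s/s_j$ and $s^\top|g|\lesssim s_j$. Hence $\|g\|^2\lesssim\theta$ and $|g|\lesssim\theta s$. Now $\|a\|_1\lesssim1$, $\|K\|\lesssim1$, and $K$ and $X$ are tame. This gives the bounds for $\beta$, and those for $\alpha$ are symmetric.
\end{proof}

\subsection{The Triple Product}

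\begin{lemma}\label{lem:triple}
After $\Ot(M+NT)$ preprocessing, any entry $(HKH')_{ij}$ has an unbiased estimate with variance $\lesssim\theta^2/T$, computable in time $\Ot(T\min\{s_i,s_j\}^2)$.
\end{lemma}
\begin{proof}
The hypotheses are symmetric under transposition, so it suffices to achieve time $\Ot(Ts_j^2)$. Column $j$ of $H'$ has $\lesssim Ts_j^2$ nonzeros.

In the sparse case we form $HK$. Each column of $H$ has $\lesssim1/\theta$ nonzeros, so this takes time $\Ot(M/\theta)=\Ot(NT)$. The entry is then an exact inner product with column $j$ of $H'$.

In the dense case, call a triple $(i,l,l')$ \emph{heavy} if $|H_{il}K_{ll'}|\ge s_l^2/(Ts_is_{l'})$. Tameness gives $\sum_{i,l'}|H_{il}|s_i\,|K_{ll'}|s_{l'}\lesssim s_l^2$, so each $l$ is the middle of $\lesssim T$ heavy triples. List them by sorting the numbers $|H_{il}|s_i$ and $|K_{ll'}|s_{l'}$ for each $l$. Add the products $H_{il}K_{ll'}$ of the heavy triples into a sparse matrix indexed by $(i,l')$. Their contribution to the entry is again an exact inner product with column $j$ of $H'$.

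For the remaining triples, draw $l$ with probability proportional to $|H_{il}|s_l$. Independently, draw $l'$ with probability proportional to $|H'_{l'j}|s_{l'}$. The two normalizing sums are $\lesssim s_i$ and $\lesssim s_j$. Return $0$ if $(i,l,l')$ is heavy. Otherwise return $H_{il}K_{ll'}H'_{l'j}$ divided by the probability of $(l,l')$. This is unbiased, and its second moment is
\[
\lesssim\sum_{\text{not heavy}}|H_{il}|\,K_{ll'}^2\,|H'_{l'j}|\,\frac{s_is_j}{s_ls_{l'}}
\le\frac{s_j}{T}\sum_{l'}\frac{|H'_{l'j}|}{s_{l'}^2}\sum_l|K_{ll'}|s_l
\lesssim\frac{s_j}{T}\sum_{l'}\frac{|H'_{l'j}|}{s_{l'}}\lesssim\frac{s_j^2}{T}.
\]
The mean of $\lceil Ts_j^2\rceil$ samples has variance $\lesssim T^{-2}=\theta^2/T$.
\end{proof}

\subsection{The Residual Term}

The residuals are too dense to be formed for every $u$. We therefore precompute short sketches for each index and combine $\Ot(1)$ of them per node. The sketches themselves are approximated by sampling paths.

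\begin{lemma}\label{lem:paths}
Let $A$ be a product of at most three explicit matrices $A_k$, whose row and column indices carry weights $s\ge\one$. Suppose that $|A_k|^\top s\le\kappa_ks$, and put $\kappa=\prod_k\kappa_k$. After preprocessing in time nearly linear in the number of nonzeros, one can draw for any $j$, in time $\Ot(Ts_j^2)$, a sparse vector $\xi$ with $\mathbb E\|\xi-Ae_j\|^2\le\kappa^2/T$. For any fixed $g$ with $|g|\le\sigma s$, w.h.p.\ $|g^\top(\xi-Ae_j)|\lesssim\kappa\sigma/\sqrt T$.
\end{lemma}
\begin{proof}
Start at $j$ with value $1$, and pass through the factors from right to left. At factor $A_k$, move from $l$ to $l'$ with probability proportional to $|A_k(l',l)|s_{l'}$, and multiply the value by $A_k(l',l)$ divided by that probability. A zero column makes the value $0$. The absolute value times the weight of the current index grows by a factor of at most $\kappa_k$.

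The outcome is a vector with mean $Ae_j$ and at most one nonzero entry, of absolute value at most $\kappa s_j/s_l$ at its position $l$. Its norm is at most $\kappa s_j$, and its inner product with $g$ is at most $\kappa\sigma s_j$ in absolute value. Average $\lceil Ts_j^2\rceil$ independent copies, and apply Hoeffding's inequality for the last claim.
\end{proof}

\begin{lemma}\label{lem:remainder}
After $\Ot(M+NT)$ preprocessing, for any fixed $u$ one can estimate $\alpha^\top X\beta$ in time $\Ot(T)$, with error $\lesssim\theta T^{-1/2}\|a\|^2$ with probability at least $0.97$.
\end{lemma}
\begin{proof}
By homogeneity assume $\|a\|=1$. The three steps below use independent randomness, and each is analysed conditionally on the earlier ones.

\emph{Step 1: the left residual.} In the sparse case, let $\xi_i$ be column $i$ of $K^\top H^\top$, computed exactly as in Lemma~\ref{lem:triple}. In the dense case, let $\xi_i$ be the estimate of that column from Lemma~\ref{lem:paths}. In both cases the total cost is $\Ot(M+NT)$, since $\|s\|^2\lesssim N$.

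Put $\hat\alpha=a-\sum_ia_i\xi_i$. We claim that with probability at least $0.985$,
\begin{equation}\label{eq:hat}
|(\hat\alpha-\alpha)^\top X\beta|\lesssim\theta/\sqrt T,\qquad|\hat\alpha|\lesssim\theta s,\qquad\|\hat\alpha\|^2\lesssim\theta .
\end{equation}
In the sparse case $\hat\alpha=\alpha$, and this is~\eqref{eq:res}. In the dense case $\theta=T^{-1/2}$, and we combine~\eqref{eq:res} with Lemma~\ref{lem:paths}. The choice $g=X\beta$ gives the first bound, the choices $g=e_l$ give the second, and Markov's inequality gives the third.

\emph{Step 2: multilevel sketching.} Divide the indices into $O(\log n)$ classes according to $\lfloor\log_2s_i\rfloor$. For each $r$, give every class its own $m_r$ buckets. Send each index to a uniformly random bucket of its class with a random sign, independently, and let $S_r$ be the matrix of this map. A bucket $h$ of class $k$ gets weight $s_h=2^k$. Compute $Y_r=S_r\Delta_r$ with $\Ot(m_r)$ products.

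For fixed $x$ and $y$, the inner product $\langle S_rx,S_ry\rangle$ has mean $x^\top y$ and variance at most $2\|x\|^2\|y\|^2/m_r$. Hence $\sum_r\langle S_r\hat\alpha,Y_r\beta\rangle$ has mean $\hat\alpha^\top X\beta$ and variance
\[
\lesssim\sum_r\frac{\theta\cdot2^{-r}\theta}{m_r}\lesssim\frac{\theta^2}{T}.
\]
By Chebyshev's inequality, its error is $\lesssim\theta/\sqrt T$ with probability at least $0.99$.

We need two further bounds, which hold w.h.p. First, \eqref{eq:hat} and Bernstein's inequality give
\[
|(S_r\hat\alpha)_h|\lesssim\theta s_h+\sqrt{\theta/m_r}\le\sigma_rs_h,\qquad\text{where }\sigma_r=\theta+\sqrt{\theta/m_r}.
\]
Second,
\[
\sum_h|Y_r(h,l)|\,s_h\lesssim\kappa_rs_l,\qquad\text{where }\kappa_r=\min\{1,\sqrt{m_r2^{-r}}\}.
\]
The bound with $1$ follows from the tameness of $\Delta_r$. For the other, Hoeffding's inequality gives $Y_r(h,l)^2\lesssim\sum_{i\in h}\Delta_r(i,l)^2$. Thus $\sum_hY_r(h,l)^2s_h^2\lesssim2^{-r}s_l^2$ by Lemma~\ref{lem:weights}, and we apply Cauchy--Schwarz over the $\Ot(m_r)$ buckets. By~\eqref{eq:levels},
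\begin{equation}\label{eq:balance}
\kappa_r\sigma_r\le\theta+\sqrt{\theta\min\{1/m_r,\,2^{-r}\}}\le3\theta .
\end{equation}

\emph{Step 3: the right residual.} For all $r$ and $j$, let $\psi_{r,j}$ be the estimate of $Y_rKH'e_j$ from Lemma~\ref{lem:paths}. The total cost is $\Ot(M+NT)$. Store the vectors $S_r(e_i-\xi_i)$ and $Y_re_j-\psi_{r,j}$, each of length $\Ot(m_r)$. For the node $u$, return
\begin{equation}\label{eq:est}
\sum_r\Bigl\langle\sum_ia_iS_r(e_i-\xi_i),\ \sum_ja_j(Y_re_j-\psi_{r,j})\Bigr\rangle ,
\end{equation}
which takes time $\Ot(T)$. The left vector is $S_r\hat\alpha$, and the right vector estimates $Y_r\beta$. Apply Lemma~\ref{lem:paths} with $g=S_r\hat\alpha$. By~\eqref{eq:balance}, w.h.p.\ the value~\eqref{eq:est} differs from $\sum_r\langle S_r\hat\alpha,Y_r\beta\rangle$ by $\lesssim\sum_r\kappa_r\sigma_r/\sqrt T\lesssim\theta/\sqrt T$. Adding the errors of the three steps proves the lemma.
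\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Let $G$ be a connected undirected graph or a strongly connected Eulerian directed graph, with $N$ nodes, $M$ edges or arcs, and weight ratio $c$. Let $0<\eps<1$. There is a randomized algorithm that runs in time
\[
\Bigl(M+\min\bigl\{M^{2/3}N^{1/3}\eps^{-2/3},\ N\eps^{-1}\bigr\}\Bigr)\log^{O(1)}(Nc/\eps)
\]
and returns numbers $\tilde L^\dagger_{uu}$ such that, with probability at least $1-1/N$,
\[
(1-\eps)L^\dagger_{uu}\le\tilde L^\dagger_{uu}\le(1+\eps)L^\dagger_{uu}\qquad\text{for all }u\in V .
\]
Within the same time it also estimates all $R_{uz}$, for any given node $z$, to relative error $\eps$.
\end{theorem}

\begin{proof}
\emph{Resistances to a pivot.} One \emph{run} performs all the constructions above and evaluates~\eqref{eq:split} for each padded node $u$. It returns $0$ for the other nodes. The first term of~\eqref{eq:split} needs $\Ot(1)$ lookups, the second is estimated by Lemma~\ref{lem:triple}, and the third by Lemma~\ref{lem:remainder}.

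We must bound the total cost of the second term. Let $\mathcal Z$ be the support of row $z$ of $\Phi$. For a padded node, the support of $a$ lies in the union of $\mathcal Z$ and one root-to-leaf path. So in each required entry $(HKH')_{ij}$, either one index lies in $\mathcal Z$, or one index is an ancestor of (or equal to) the other.

Estimate each such entry once. In the first case charge it to the other index, and in the second to the descendant. Every index $j$ is charged $\Ot(1)$ times, at cost $\Ot(Ts_j^2)$ each. The total is $\Ot(T\|s\|^2)=\Ot(NT)$. Thus a run takes time $\Ot(M+NT)$. A run that exceeds this bound is stopped and counted as a failure.

Fix $u$. It is padded with probability at least $0.99$. The estimate of the second term has standard deviation $\lesssim\theta T^{-1/2}\|a\|_1^2\lesssim\theta T^{-1/2}\|a\|^2$. By Chebyshev's inequality, Lemma~\ref{lem:remainder} and Proposition~\ref{prop:coord}(c), with probability at least $0.9$ the run has error
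\[
\lesssim\theta T^{-1/2}R_{uz}=\min\{dT^{-3/2},\ T^{-1}\}\,R_{uz}.
\]
Choose
\begin{equation}\label{eq:T}
T=\lambda\min\{(d/\eps)^{2/3},\ 1/\eps\},
\end{equation}
where $\lambda$ is a sufficiently large power of $\log(2Nc/\eps)$. The error is then at most $\eps R_{uz}/12$, and $M+NT$ is within the claimed time. The medians of $O(\log N)$ independent runs achieve this error for all $u$ simultaneously, with probability at least $1-1/(2N)$.

\emph{From resistances to the diagonal.} By~\eqref{eq:norm}, $L^\dagger_{uu}=\|D_UL^\dagger e_u\|^2$, where $D_U$ is the incidence matrix of $U$. As in~\cite{LXZ}, but at constant accuracy, Lemma~\ref{lem:sketch}(a) estimates these norms with $\Ot(1)$ solves. This yields w.h.p.\ a node $z$ with $L^\dagger_{zz}\le2\min_uL^\dagger_{uu}$. Then
\[
R_{uz}=\|L^\dagger e_u-L^\dagger e_z\|_U^2\le2L^\dagger_{uu}+2L^\dagger_{zz}\le6L^\dagger_{uu}.
\]
Two solves give row $z$ and column $z$ of $L^\dagger$, and
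\begin{equation}\label{eq:pivot}
L^\dagger_{uu}=R_{uz}+L^\dagger_{uz}+L^\dagger_{zu}-L^\dagger_{zz}.
\end{equation}
Substituting the estimate of $R_{uz}$ causes an error of at most $\eps L^\dagger_{uu}/2$.

\emph{Inexact solves.} Run every solver to a sufficiently small inverse-polynomial error, at a logarithmic extra cost. W.h.p.\ all vectors involved are polynomially bounded. The solver outputs are used in four ways.
\begin{itemize}
\item In Lemma~\ref{lem:embed} they are rounded on a randomly shifted grid of width at least $\rho_{\min}$. W.h.p.\ no rounded value changes.
\item They define the summands of $\nu_k$. These are at least $t_1$ and are needed only within a factor $2$. The identity $\Phi\Psi=I-\one\mu^\top$ holds for any positive values of them.
\item They enter Lemma~\ref{lem:weights}, where a small additive error is absorbed because $s\ge\one$.
\item They enter the remaining sketches and~\eqref{eq:pivot}. These tolerate inverse-polynomial additive error, because $\theta\ge1/T$ and $L^\dagger_{uu}\ge\lambda_2(U)/(2\|L\|^2)$.
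\end{itemize}
So the guarantees are unaffected.
\end{proof}

The procedure is summarized below. For an undirected graph, $N\sum_u\tilde L^\dagger_{uu}$ is also a $(1\pm\eps)$-approximation of the Kirchhoff index.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1:} \textsc{MultilevelDiagonal}$(G,\eps)$
\begin{enumerate}
\item Estimate the diagonal at constant accuracy, and let $z$ minimize the estimate. Set $T$ by~\eqref{eq:T}.
\item Repeat $O(\log N)$ times:
\begin{enumerate}
\item Build $\Phi$, $\Psi$, $K$ (Proposition~\ref{prop:coord}) and the sparsifiers $L^{(r)}$.
\item Compute $s$ (Lemma~\ref{lem:weights}) and $H$, $H'$ (Lemma~\ref{lem:heavy}).
\item Estimate the required entries of $HKH'$ (Lemma~\ref{lem:triple}), and build the vectors in~\eqref{eq:est}.
\item Evaluate~\eqref{eq:split} for every padded node.
\end{enumerate}
\item Take the median estimate of each $R_{uz}$, and return the values~\eqref{eq:pivot}.
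\end{enumerate}
\end{minipage}}
\end{center}

The theorem extends to an arbitrary strongly connected directed graph through the usual scaling. Let $P$ be its transition matrix and $\pi$ its stationary distribution. The Laplacian $\diag(\pi)(I-P)$ studied in~\cite{BRZ} is Eulerian, and its resistance distances are the commute times of $P$. Given $\pi$, Theorem~\ref{thm:main} applies to this Laplacian, with $c$ equal to the ratio of the largest to the smallest nonzero value of $\pi_uP_{uv}$ over $u\ne v$.

\section{Conclusions}

We have shown that the diagonal of the Laplacian pseudoinverse can be estimated to relative error $\eps$ in time $\Ot(M+\min\{M^{2/3}N^{1/3}\eps^{-2/3},N\eps^{-1}\})$. This lowers the best known dependence on $\eps$ for general undirected graphs, and the same bound holds for Eulerian directed graphs. The proof rests on sparse coordinates in which the Laplacian and its pseudoinverse are both regular. In these coordinates the large entries can be recovered and the small ones sampled, whatever the mixing time of the graph.

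The result is asymptotic. Its logarithmic factors are large, and we have not implemented the algorithm. We do not claim that the exponents are optimal. Nor do we obtain relative error for the pseudoinverse of the unscaled Laplacian of a non-Eulerian graph, where~\eqref{eq:norm} fails. These are natural questions for further work.

\end{document}
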